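\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convexity of the median and the quantiles in the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the convexity of every level curve $I_x(a,b)=p$ of the
beta distribution function in the plane of its parameters. For $x<1/2$
such a curve gives $b$ as a convex function of $a$ precisely when
$p\le 1/2$, and otherwise it has exactly one inflection point.
Convexity of the gamma median is a limiting case. We also show that the
medians of the order statistics of a uniform sample are convex in the
rank up to the middle rank, and we prove a concavity conjecture of
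Askitis.
\end{abstract}

\noindent
2020 {\em Mathematics Subject Classification}:\\
primary 60E05; secondary 33B20, 26A51, 62G30.

\noindent
Keywords: median, quantile, incomplete beta function, order statistics.
\bigskip

\section{Introduction}
A number $x\in(0,1)$ is the $p$-quantile of the beta distribution with
parameters $a,b>0$ when
\begin{equation}
\label{eq:def}
I_x(a,b)\equiv\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}
\int_0^x s^{a-1}(1-s)^{b-1}\,ds=p.
\end{equation}
For fixed $x,p\in(0,1)$ this equation has a unique solution
$b=M(a)=M_{x,p}(a)$. For integer $a$, the number $a+M(a)-1$ is the
(interpolated) number of trials with success probability $x$ needed to
obtain $a$ successes with probability $p$. As $x\to0$, the product
$xM_{x,p}(a)$ tends to the $p$-quantile $m_p(a)$ of the gamma
distribution with parameter $a$.

For the gamma median $m=m_{1/2}$, Berg and Pedersen proved that $m'<1$
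(see \cite{BP1}), which is the continuous form of a conjecture of Chen
and Rubin \cite{CR}. They went on to prove that $m''>0$ (see
\cite{BP2}), after Alzer \cite{Al} had treated integer parameters.

Less is known about the beta distribution. Karp \cite{Ka} studied
logarithmic concavity of $I_x(a,b)$ in each parameter separately, and
Askitis \cite{As} proved that the quantiles are logarithmically concave
in $a$. Bounds and expansions for the median are given in
\cite{Ly} and \cite{El}. The curvature of the curves (\ref{eq:def}) in
the region of binomial tails was considered in \cite{DMM}, in connection
with image analysis.

Our main result describes all of these curves. It shows that the median
is exactly the level at which convexity ends.

\begin{thm}
\label{thm:main}
Let $x,p\in(0,1)$, not both equal to $1/2$, and let $M=M_{x,p}$.
\begin{enumerate}
\item[(i)] If $x\le1/2$ and $p\le1/2$, then $M''(a)>0$ for all $a>0$.
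\item[(ii)] If $x<1/2<p$, there is $a_0\in(0,\infty)$ such that $M''>0$
  on $(0,a_0)$ and $M''<0$ on $(a_0,\infty)$.
\item[(iii)] If $x\ge1/2$ and $p\ge1/2$, or if $p<1/2<x$, then (i),
  respectively (ii), holds with the sign of $M''$ reversed.
\end{enumerate}
\end{thm}

In the excluded case $M(a)=a$. The proof does not use the results for
the gamma distribution, and it contains no numerical estimates. It rests
on the fact that a non-constant restriction of $I_x$ to a straight line
has at most two critical points (Proposition \ref{prop:lines}).

The first consequence is a Chen-Rubin theorem for the beta distribution.

\begin{cor}
\label{cor:CR}
For $0<x<1/2$ the function $(1-x)a-xM_{x,1/2}(a)$ is strictly increasing
and strictly concave for $a>0$, with range $(0,(1-2x)/3)$.
\end{cor}

The two bounds contained in this statement are known. They say that for
$a<b$ the median lies below the mean (see \cite{GM}) and, if $a>1/3$,
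above Kerman's approximation $(a-1/3)/(a+b-2/3)$ (see \cite{Ke} and
\cite[Theorem 5]{Ly}). Letting $x\to0$ in the theorem we find the shape
of every gamma quantile.

\begin{cor}
\label{cor:gamma}
For $0<p\le1/2$ the function $m_p$ is strictly convex on $(0,\infty)$.
For $1/2<p<1$ there is $a_p\in(0,\infty)$ such that $m_p$ is strictly
convex on $(0,a_p)$ and strictly concave on $(a_p,\infty)$.
\end{cor}

In Theorem \ref{thm:main} the variable $x$ in (\ref{eq:def}) is held
fixed. Holding $a+b$ fixed instead leads to the order statistics
$U_1<\dots<U_n$ of a uniform sample from $(0,1)$, since $U_k$ has the
parameters $k$ and $n+1-k$. Their quantiles are the Clopper-Pearson
confidence limits, and their medians are known as median ranks. The next
result is the finite sample form of Alzer's theorem.

\begin{thm}
\label{thm:ranks}
Let $n\ge2$ be an integer and $0<p<1$. Let $x_k$ be the $p$-quantile of
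$U_k$, and put $x_0=0$, $x_{n+1}=1$ and $d_k=x_{k+1}-x_k$. Then
$$
d_k>\min(d_{k-1},d_{k+1}),\qquad k=1,\dots,n-1,
$$
so that the sequence $d_0,\dots,d_n$ is unimodal. For $p=1/2$ we have
$x_{k-1}-2x_k+x_{k+1}>0$ for the integers $1\le k\le n/2$.
\end{thm}

Finally we hold $b$ fixed and settle the conjecture in
\cite[Remark 1.6]{As}.

\begin{thm}
\label{thm:ask}
Let $b>1$ and $0<p<1$, and let $q(a)$ be the $p$-quantile of the beta
distribution with parameters $a,b$. Then $-a\log q(a)$ is strictly
concave for $a>0$.
\end{thm}

\section{Proofs}
We begin with some elementary facts. If $T$ is beta distributed, the
partial derivatives of $I_x(a,b)$ are the covariances of the indicator
of $\{T\le x\}$ with $\log T$ and $\log(1-T)$. Hence
$\partial_aI_x<0<\partial_bI_x$. In each parameter $I_x$ takes all values
in $(0,1)$. Thus $M$ is a bijection of $(0,\infty)$ with $M'>0$, and it is
real analytic in $(a,x,p)$. The relation
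\begin{equation}
\label{eq:sym}
I_x(a,b)=1-I_{1-x}(b,a)
\end{equation}
shows that $M_{1-x,1-p}$ is the inverse function of $M_{x,p}$.

With independent gamma variables $G_a,G_b$ we have
$I_x(a,b)=P((1-x)G_a-xG_b\le0)$. The central limit theorem therefore
gives
\begin{equation}
\label{eq:infty}
xM(a)-(1-x)a=(z_p+o(1))\sqrt{(1-x)a},\qquad a\to\infty,
\end{equation}
where $z_p$ is the $p$-quantile of the standard normal distribution. Near
the origin we use
$$
I_x(a,b)=\frac{b}{a+b}\,\frac{\Gamma(1+a+b)}{\Gamma(1+a)\Gamma(1+b)}
\left(x^a+a\int_0^xs^{a-1}\left((1-s)^{b-1}-1\right)ds\right).
$$
It shows that $I_x(a,ra)$, $r>0$, extends analytically in $(a,r)$ across
$a=0$, with
\begin{equation}
\label{eq:zero}
I_x(a,ra)=\frac{r}{1+r}\left(1+a\log\frac{x}{1-x}+O(a^2)\right).
\end{equation}
By the implicit function theorem $M(a)/a$ is analytic at $0$, and
$M''(0)>0$ if $x<1/2$.

We shall study $M$ through the behaviour of $I_x$ on its tangents. Every
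line of positive slope can be written as
$$
a=\alpha t+\kappa,\qquad b=\beta t-\kappa,
$$
where $\alpha,\beta>0$, $\alpha+\beta=1$ and
$\kappa=\beta a-\alpha b\in\mathbb R$. We put
$$
g(t)=I_x(\alpha t+\kappa,\beta t-\kappa),\qquad
t>t_0=\max(\kappa/\beta,-\kappa/\alpha).
$$
On all other lines $I_x$ has no critical points. The case
$\alpha=x=1/2$, $\kappa=0$, in which $g$ is constant, is excluded in the
following proposition.

\begin{prop}
\label{prop:lines}
Let $Z$ be the number of zeros of $g'$ in $(t_0,\infty)$, counted with
multiplicity.
\begin{enumerate}
\item[(a)] We always have $Z\le2$.
\item[(b)] If $\kappa(\alpha-x)\ge0$, then $Z\le1$.
\item[(c)] If $\alpha=x\le1/2$, then $Z=1$ for $0<\kappa<(1-2x)/3$, and
  $Z=0$ for all other $\kappa$.
\end{enumerate}
\end{prop}

\begin{rem}
The counterpart of (c) for the gamma distribution is due to Pinelis
\cite{Pi}. For monotonicity of binomial and beta probabilities near the
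mean, see also \cite{JS}, \cite{AOW} and \cite{Wi}.
\end{rem}

Our point of departure is the formula \cite[8.17.10]{DLMF}
\begin{equation}
\label{eq:contour}
I_x(a,b)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}
\left(\frac xz\right)^a\left(\frac{1-x}{1-z}\right)^b\frac{dz}{z-x},
\qquad x<c<1,
\end{equation}
which is Laplace inversion for $(1-x)G_a-xG_b$. The integrand is
$O(|z|^{-a-b-1})$ and $a+b=t$, so (\ref{eq:contour}) extends $g$ to a real
analytic function on all of $(0,\infty)$.

We move the contour to a path of steepest descent, as is done in the
asymptotic theory (see \cite{Te}), and then count how often the argument
of the integrand crosses a multiple of $\pi$. Level crossings of an
argument are used in a similar spirit in Kwa\'snicki's work on
bell-shaped functions \cite{Kw}. The upper half of the path is
$$
z(u)=e^{i\beta u}\,\frac{\sin\alpha u}{\sin u},\qquad
1-z(u)=e^{-i\alpha u}\,\frac{\sin\beta u}{\sin u},\qquad 0<u<\pi.
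$$
For $0<y<1$ we define
$$
L_y(u)=y\cot\alpha u-(1-y)\cot\beta u,\qquad
\varphi_y=\arctan L_y,\qquad \delta=\beta-\alpha.
$$
We have $\re z=\im z\cot\beta u$ and $1-\re z=\im z\cot\alpha u$. From
this, and by logarithmic differentiation of $z/(1-z)$, we get
\begin{equation}
\label{eq:z}
z-y=(i-L_y)\im z,\qquad z'=z(1-z)(i+L_\alpha).
\end{equation}
Hence $\arg(z-y)=\pi/2+\varphi_y$, and an argument of $z'/(z-y)$ is
$$
\Theta_y(u)=\delta u-\varphi_\alpha(u)-\varphi_y(u).
$$
Since $L_y(\pi)=\cot\alpha\pi$, we have $\varphi_y(\pi)=\delta\pi/2$ and
$\Theta_y(\pi)=0$.

We need four lemmas, which are proved at the end of the paper.

\begin{lemma}
\label{lemma:laplace}
There are positive continuous functions $w$ and $\rho$ on $(0,\pi)$,
independent of $t$ and with $w'>0$, such that for all $t>0$
$$
g'(t)=-\int_0^\pi e^{-tw(u)}\rho(u)\sin(\Theta_x(u)-\kappa u)\,du,
$$
the integral being absolutely convergent.
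\end{lemma}

\begin{lemma}
\label{lemma:levels}
The functions $(\pi+\Theta_x(u))/u$ and $(\pi-\Theta_x(u))/u$ are
strictly decreasing on $(0,\pi)$.
\end{lemma}

\begin{lemma}
\label{lemma:shape}
Let $\alpha\le1/2$. On $(0,\pi)$ the following holds.
\begin{enumerate}
\item[(a)] If $x<\alpha$, then $\Theta_x(u)/u$ is strictly decreasing.
\item[(b)] If $x=\alpha<1/2$, then $\Theta_x(u)/u$ decreases strictly
  from $\delta/3$ to $0$. If $x=\alpha=1/2$, then $\Theta_x=0$.
\item[(c)] If $x>\alpha$, then $\Theta_x$ is strictly concave.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lemma:R}
Let $n,e_1,e_2$ be constants, and let $j$ vary in an open real interval
on which $j$, $l=n-j$, $X=j-e_1$ and $Y=l-e_2$ are positive. Put
$$
R(j)=\iint_D\frac jX\left(1+\frac\eta X\right)^{j-1}
\frac lY\left(1+\frac\zeta Y\right)^{l-1}d\eta\,d\zeta,
$$
where $D=\{\eta,\zeta>0,\ \eta+\zeta<1\}$. Then $jl\,(R(j)-1)$ is a
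strictly convex function of $j$.
\end{lemma}

{\it Proof of Proposition \ref{prop:lines}.} By (\ref{eq:sym}), replacing
$(x,\alpha,\kappa)$ by $(1-x,\beta,-\kappa)$ turns $g$ into $1-g$ and
leaves $\kappa(\alpha-x)$ unchanged. We may thus assume $\alpha\le1/2$.
Let $N$ be the number of solutions of $\Theta_x(u)=\kappa u$ in
$(0,\pi)$. We claim that $Z\le N$.

Let $J$ be the number of integers $j$ with $1\le j<|\kappa|$. The
remaining zeros of $\sin(\Theta_x(u)-\kappa u)$ solve one of the
equations
$$
\frac{j\pi+\Theta_x(u)}u=\kappa,\qquad
\frac{j\pi-\Theta_x(u)}u=-\kappa,\qquad j=1,2,\dots
$$
By Lemma \ref{lemma:levels} the left-hand sides decrease strictly to the
value $j$ at $u=\pi$. There are therefore at most $J$ such zeros.
Descartes' rule of signs for Laplace integrals (see
\cite[Part V, Chapter 1]{PS}) states that the number of real zeros of
such an integral inside its interval of convergence, counted with
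multiplicity, does not exceed the number of sign changes of its density.
By Lemma \ref{lemma:laplace}, $g'$ has at most $N+J$ zeros in
$(0,\infty)$.

At least $J$ of these zeros lie in $(0,t_0)$. Suppose first that
$\kappa>0$. At the positive points $t=(\kappa-j)/\beta$, $j=0,\dots,J$,
we have $b=-j$. The integrand in (\ref{eq:contour}) is then holomorphic
for $\re z\ge c$, so $g(t)=0$. Suppose next that $\kappa<0$. At the
positive points $t=(|\kappa|-j)/\alpha$, $j=0,\dots,J$, we have $a=-j$.
The only singularity with $\re z\le c$ is then the pole at $x$, so
$g(t)=1$. In both cases the largest of the $J+1$ points is $t_0$, and
Rolle's theorem gives $J$ zeros of $g'$ in $(0,t_0)$. For $\kappa=0$ we
have $J=0$. This proves $Z\le N$.

We now apply Lemma \ref{lemma:shape}. If $x\le\alpha$, then $N\le1$. If
$x>\alpha$, the function $\Theta_x(u)-\kappa u$ is strictly concave, so
$N\le2$. If it has two zeros in $(0,\pi)$, its value $-\kappa\pi$ at
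$\pi$ is negative, so $\kappa>0$. This gives (a) and (b).

If $x=\alpha$, then $N=0$ unless $0<\kappa<\delta/3=(1-2x)/3$. For
$\kappa$ in this interval, $\sin(\Theta_x(u)-\kappa u)>0$ for small $u$.
Since $w$ is strictly increasing, $g'(t)<0$ for large $t$. On the other
hand $g(t_0)=0$ and $g>0$ on $(t_0,\infty)$, so $g'$ also takes positive
values there. Hence $Z=1$. \hfill $\square$

\medskip

{\it Proof of Theorem \ref{thm:main}.} Part (iii) follows from (i) and
(ii) by passing to the inverse function. Assume for the moment that
$x<1/2$.

For $a>0$ we take as our line the tangent to the graph of $M$ at $a$.
Then
$$
\alpha=\frac1{1+M'(a)},\qquad \kappa=\alpha k(a),\qquad
\text{where }k(a)=aM'(a)-M(a).
$$
Since $\partial_bI_x>0$, the difference $g-p$ equals the height of the
tangent above the graph multiplied by a positive smooth function. At the
point of contact we therefore have $g'=0$, and $g''$ has the sign of
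$-M''(a)$. If $M''(a)=0$, then $g''=0$ and $g'''$ has the sign of
$-M'''(a)$. In particular
\begin{equation}
\label{eq:simple}
Z\ge1,\qquad\text{and}\qquad M''(a)\ne0\ \text{ if }\ Z=1.
\end{equation}

Suppose that $k(a)=0$. By Proposition \ref{prop:lines}(b), $g'$ has a
single zero in $(0,\infty)$, and it is simple. By (\ref{eq:zero}),
$g'(0_+)<0$. Hence $g'$ changes from negative to positive, and
$M''(a)<0$. We also have $\alpha<x$. Indeed, $\alpha=x$ is excluded by
part (c) of the proposition, and for $\alpha>x$ the law of large numbers
gives $g(t)\to0$, which is impossible for a positive function that is
eventually increasing.

Now $k(0_+)=0$, $k'=aM''$ and $M''(0)>0$. So $k$ is positive near $0$,
and we have just seen that $k'<0$ at every zero of $k$. Consequently
there is $a_1\in(0,\infty]$ such that $k>0$ on $(0,a_1)$ and $k<0$ on
$(a_1,\infty)$.

If $a_1$ is finite, then $\kappa\le0$ for $a\ge a_1$, so $\alpha\ne x$
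there by part (c). Since $\alpha<x$ at $a_1$, we have $\alpha<x$ on all
of $[a_1,\infty)$. Part (b) and (\ref{eq:simple}) show that $M''$ has no
zero on this interval.

A zero $a$ of $M''$ must thus satisfy $\kappa>0$. By part (a), the point
of contact is then the only zero of $g'$ in $(t_0,\infty)$, and it is
exactly double. As $g(t_0)=0$ and $g>0$, it follows that $g'\ge0$. Hence
$g'''>0$ at the point of contact, that is, $M'''(a)<0$. This leaves two
possibilities: either $M''>0$ everywhere, or $M''$ has exactly one zero,
where it changes from positive to negative.

By (\ref{eq:infty}), $M(a)/a\to(1-x)/x$. In the first case convexity
gives $xM(a)\le(1-x)a$, so $z_p\le0$. In the second case
$xM(a)-(1-x)a$ is eventually increasing, so $z_p\ge0$. This proves (ii),
and it proves (i) for $x,p<1/2$.

It remains to consider (i) when exactly one of $x,p$ equals $1/2$. By
continuity in $(x,p)$ we have $M''\ge0$. The function $M$ is not affine,
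because $M''(0)>0$ if $x<1/2$, and because of (\ref{eq:infty}) if
$p<1/2$. Being analytic, it is strictly convex. Hence $k>0$ and
$M'<(1-x)/x$, so every tangent has $\kappa>0$ and $\alpha>x$. Part (b)
and (\ref{eq:simple}) give $M''>0$. \hfill $\square$

\medskip

{\it Proof of Corollary \ref{cor:CR}.} We have shown that $M''>0$ and
$M'<(1-x)/x$. The function is therefore strictly concave and strictly
increasing, and it tends to $0$ at $0$. A number $\kappa>0$ belongs to
its range if and only if $g$ takes the value $1/2$ on the line with this
$\kappa$ and $\alpha=x$. On that line $g(t_0)=0$, and $g(t)\to1/2$ as
$t\to\infty$ by the central limit theorem. If $Z=0$, then $g<1/2$. If
$Z=1$, then $g$ increases and afterwards decreases to $1/2$, so it takes
the value $1/2$. Proposition \ref{prop:lines}(c) completes the proof.
\hfill $\square$

\medskip

{\it Proof of Corollary \ref{cor:gamma}.} Since $I_x(a,y/x)\to
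P(G_a\le y)$ as $x\to0$, we have $xM_{x,p}\to m_p$ pointwise. So $m_p$ is
convex for $p\le1/2$. For $p>1/2$ we let $x\to0$ along a sequence for
which the inflection points converge to some $a_p\in[0,\infty]$. Then
$m_p$ is convex on $(0,a_p)$ and concave on $(a_p,\infty)$.

For each $\varepsilon>0$ we have $P(G_a\le\varepsilon a)\to1$ as $a\to0$,
so $m_p(a)/a\to0$. Hence the positive function $m_p$ is not concave on
$(0,\infty)$. This gives $a_p>0$. By analyticity it also shows that $m_p$
is not affine on any interval, which gives strictness. Finally, if $m_p$
is convex on $(0,\infty)$, then $m_p(a)\le a$, since $m_p(a)/a\to1$ as
$a\to\infty$. By the central limit theorem this fails for $p>1/2$, so
$a_p<\infty$. \hfill $\square$

\medskip

{\it Proof of Theorem \ref{thm:ranks}.} Suppose that $1\le k\le n-1$ and
that $c=d_k$ satisfies $c\le d_{k-1}$ and $c\le d_{k+1}$. For real $j$ put
$$
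\xi(j)=x_k+(j-k)c,\qquad X=\frac{\xi(j)}c,\qquad Y=\frac{1-\xi(j+1)}c.
$$
Then $\xi(k-1)\ge x_{k-1}$ and $\xi(k+2)\le x_{k+2}$, so Lemma
\ref{lemma:R} applies on $(k-1,k+1)$. Thus $H(j)=j(n-j)(R(j)-1)$ is
strictly convex on this interval.

Let $j\in\{k-1,k,k+1\}$ satisfy $1\le j\le n-1$. Then $X,Y>0$, and
\begin{eqnarray*}
\lefteqn{P(U_{j+1}\le\xi(j+1))-P(U_j\le\xi(j))}\\
&=&P(U_j>\xi(j),\,U_{j+1}\le\xi(j+1))
-P(U_j\le\xi(j),\,U_{j+1}>\xi(j+1)).
\end{eqnarray*}
The density of $(U_j,U_{j+1})$ is proportional to
$s^{j-1}(1-s')^{n-j-1}$ on $0<s<s'<1$. Substituting $s=c(X+\eta)$ and
$1-s'=c(Y+\zeta)$, we see that the quotient of the two probabilities on
the right is $R(j)$. The left-hand side is $0$ for $j=k$ and at most $0$
for $j=k\pm1$. Hence $H(k)=0$, and $H$ has a limit $\le0$ at each of the
end points $k\pm1$ that lies in $[1,n-1]$.

If $k-1=0$, then $X\ge j$, and
$$
\int_0^1\frac jX\left(1+\frac\eta X\right)^{j-1}d\eta
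\le\left(1+\frac1j\right)^j-1.
$$
The other factor in $R(j)$ is bounded as $j\to0$, so $H(j)\to0$. The case
$k+1=n$ is symmetric. Thus $H$ is strictly convex, vanishes at $k$, and
has limits $\le0$ at both end points. This is impossible, and the first
assertion follows.

In particular $d_{k-1}\ge d_k$ implies $d_k>d_{k+1}>\dots>d_n$. For
$p=1/2$ and $k\le n/2$ this would contradict the symmetry
$d_{k-1}=d_{n-k+1}$. Hence $d_{k-1}<d_k$ in that case. \hfill $\square$

\begin{rem}
This argument compares parameters that differ by one. It does not prove
that the median is a convex function of the real variable $a$ for $a<b$
and $a+b$ fixed, and we leave that question open.
\end{rem}

{\it Proof of Theorem \ref{thm:ask}.} Put $y(a)=-\log q(a)$ and
$$
h(s)=(1-e^{-s})^{b-1},\qquad
\chi(s)=\frac{1-e^{-bs}}{1-e^{-s}}
=b\int_0^1\left(1-\tau(1-e^{-s})\right)^{b-1}d\tau .
$$
For $b>1$ the function $h$ is logarithmically concave and $\chi$ is
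strictly decreasing. The Laplace transform of $h$ is
$C(a)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$, and by Gauss' integral for the
digamma function that of $\chi$ is $-C'(a)/C(a)$. Therefore
\begin{equation}
\label{eq:conv}
s\,h(s)=\int_0^sh(s-r)\chi(r)\,dr.
\end{equation}
The number $y(a)$ is the $(1-p)$-quantile of the density
$f(s)=e^{-as}h(s)/C(a)$. By (\ref{eq:conv}), for fixed $y$,
$$
\partial_a\int_0^yf(s)\,ds=\int_0^y\left(-\frac{C'(a)}{C(a)}-s\right)f(s)\,ds
=\int_0^yf(y-r)\int_r^\infty e^{-as}\chi(s)\,ds\,dr.
$$
Implicit differentiation now gives
$$
-ay'=\int_0^y\frac{h(y-r)}{h(y)}\int_0^\infty e^{-s}\chi(r+s/a)\,ds\,dr,
$$
which is an integral form of \cite[Lemma 5.1]{As}. In particular $y$
decreases. Combining this with (\ref{eq:conv}) for $s=y$ we obtain
$$
(ay)'=\int_0^y\frac{h(y-r)}{h(y)}
\int_0^\infty e^{-s}\left(\chi(r)-\chi(r+s/a)\right)ds\,dr.
$$
The inner integral is positive and strictly decreasing in $a$. The
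quotient $h(y-r)/h(y)$ and the interval of integration both increase with
$y$, and so decrease with $a$. Hence $(ay)'$ is strictly decreasing.
\hfill $\square$

\medskip

{\it Proof of Lemma \ref{lemma:laplace}.} With principal branches, let
$$
W(z)=\alpha\log\frac zx+\beta\log\frac{1-z}{1-x}.
$$
Differentiation of (\ref{eq:contour}) gives
$$
g'(t)=-\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}e^{-tW(z)}
\left(\frac xz\right)^\kappa\left(\frac{1-z}{1-x}\right)^\kappa
\frac{W(z)}{z-x}\,dz.
$$
Since $W(x)=0$, the integrand is holomorphic in the plane cut along
$(-\infty,0]$ and $[1,\infty)$, and it is $O(|z|^{-t-1}\log|z|)$ at
infinity. We may therefore replace the contour by $z(u)$, $-\pi<u<\pi$.
This curve is symmetric about the real axis and meets it only at
$z(0)=\alpha$.

On the curve $\arg z=\beta u$ and $\arg(1-z)=-\alpha u$. Thus
$w(u)=W(z(u))$ is real, and the product of the two powers with exponent
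$\kappa$ has argument $-\kappa u$. Combining $u$ and $-u$ we get the
stated formula, with
$$
\rho=\frac w\pi\left|\frac{x(1-z)}{(1-x)z}\right|^\kappa
\left|\frac{z'}{z-x}\right|.
$$
We have $W'(z)=(\alpha-z)/(z(1-z))$. So $w(0)=W(\alpha)\ge W(x)=0$, and
(\ref{eq:z}) gives $w'=(1+L_\alpha^2)\im z>0$. \hfill $\square$

\medskip

{\it Proof of Lemma \ref{lemma:levels}.} It suffices to show that
$(\pi/2\pm\varphi_y)/u$ is strictly decreasing for all
$\alpha,y\in(0,1)$. Replacing $(\alpha,y)$ by $(\beta,1-y)$ changes the
sign of $\varphi_y$, so we need only consider
$\theta=\pi/2+\varphi_y=\arg(z-y)$. The function
$$
G(v)=-(v\cot v)'=\frac v{\sin^2v}-\cot v
$$
is positive and increasing on $(0,\pi)$, as its Taylor coefficients are
non-negative. Differentiating
$u\cot\theta=(1-y)u\cot\beta u-yu\cot\alpha u$ we find
$$
\frac{\theta-u\theta'}{\sin^2\theta}
=G(\theta)-(1-y)G(\beta u)+yG(\alpha u).
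$$
This is positive, because $\theta>\arg z=\beta u$. \hfill $\square$

\medskip

{\it Proof of Lemma \ref{lemma:shape}.} The key is the differential
equation
\begin{equation}
\label{eq:pendulum}
\varphi_y''=\lambda_y\sin(\varphi_\alpha-\Theta_y),\qquad 0<y<1,
\end{equation}
where $\lambda_y$ is a positive continuous function on $(0,\pi)$. To
derive it, put $K=L_\alpha$ and $\omega=1/(z-y)$. By (\ref{eq:z}),
$\varphi_y'=\im\left((i+K)z(1-z)\omega\right)$, and
$$
z(1-z)\omega=y(1-y)\omega+\beta-y-(z-\alpha).
$$
Since $z-\alpha=(i-K)\im z$, the product $(i+K)(z-\alpha)$ is real, and
$$
K\im\omega=|\omega|^2\re(z-\alpha)=\re\omega+(y-\alpha)|\omega|^2.
$$
It follows that
$$
\varphi_y'=\beta-y+y(1-y)\left(2\re\omega+(y-\alpha)|\omega|^2\right).
$$
We differentiate once more, using $\omega'=-\omega^2z'$ and
$1+(y-\alpha)\bar\omega=\bar\omega(\bar z-\alpha)=-\bar\omega(i+K)\im z$:
\begin{eqnarray*}
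\varphi_y''&=&2y(1-y)\re\left(\omega'(1+(y-\alpha)\bar\omega)\right)\\
&=&2y(1-y)|\omega|^2\,\im z\;\re\left((i+K)z'\omega\right).
\end{eqnarray*}
The non-zero number $(i+K)z'\omega$ has argument
$\pi/2-\varphi_\alpha+\Theta_y$, and (\ref{eq:pendulum}) follows.

Both $|z|$ and $|1-z|$ have positive derivatives, because $v\cot v$
decreases. Hence
$$
2\re\left(z'(\bar z-y)\right)=\left((1-y)|z|^2+y|1-z|^2\right)'>0,
$$
that is, $\cos\Theta_y>0$. As $\Theta_y(\pi)=0$, we get
$|\Theta_y|<\pi/2$ and $|\varphi_\alpha-\Theta_y|<\pi$. By
(\ref{eq:pendulum}), $\varphi_y''$ has the sign of
$\varphi_\alpha-\Theta_y$.

Consider first $y=\alpha$, and put
$\psi=\varphi_\alpha-\Theta_\alpha=3\varphi_\alpha-\delta u$. If
$\alpha=1/2$, then $\varphi_\alpha=\psi=\Theta_\alpha=0$. Let
$\alpha<1/2$. Since $K=\delta u/3+O(u^3)$, we have
$$
\psi''=3\lambda_\alpha\sin\psi,\qquad\psi(0_+)=0,\qquad
\psi(\pi)=\delta\pi/2>0.
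$$
At a negative minimum we would have $\psi''<0$, so $\psi\ge0$. At an
interior zero we would have $\psi=\psi'=0$, which forces $\psi\equiv0$ by
uniqueness for the differential equation. Hence $\psi>0$, and
$\varphi_\alpha$ is strictly convex. Consequently $\varphi_\alpha(u)/u$
increases strictly from $\delta/3$ to $\delta/2$, which proves (b).

For the other cases we use
$$
L_x=L_\alpha+(x-\alpha)(\cot\alpha u+\cot\beta u),
$$
where the last factor equals $1/\im z>0$ and has a negative derivative.
If $x>\alpha$, then
$\varphi_\alpha-\Theta_x=\psi+\varphi_x-\varphi_\alpha>0$. So $\varphi_x$
is strictly convex, and (c) follows.

If $x<\alpha$, then $L_x<L_\alpha$ and $L_x'>L_\alpha'$. The derivative
of $\varphi_y(u)/u$ has the sign of
$$
uL_y'-(1+L_y^2)\arctan L_y.
$$
This expression is non-negative for $y=\alpha$. Since $(1+L^2)\arctan L$
is increasing on $\mathbb R$, it is positive for $y=x$. This proves (a).
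\hfill $\square$

\medskip

{\it Proof of Lemma \ref{lemma:R}.} The measure
$d\mu=e^{\eta+\zeta}\,d\eta\,d\zeta$ has mass $1$ on $D$. We write
$R=\int_De^\Lambda\,d\mu$ with $\Lambda=\Lambda_1+\Lambda_2$, where
$$
\Lambda_1=\log\frac j{X+\eta}+j\log\left(1+\frac\eta X\right)-\eta,
$$
and $\Lambda_2$ is the same expression in $l,Y,\zeta$. Since $j=X+e_1$,
$$
j\Lambda_1=j\log\frac j{X+\eta}
+\int_0^\eta\left(e_1-s+\frac{(e_1-s)^2}{X+s}\right)ds.
$$
With $r=j/(X+\eta)$, the first term has derivative $\log r+1-r\le0$ with
respect to $j$, and second derivative $(r-1)^2/j\ge0$. The integral is
decreasing in $j$ and has a positive second derivative. Hence
$$
(jl\Lambda_1)''=l\,(j\Lambda_1)''-2(j\Lambda_1)'>0.
$$
By symmetry $(jl\Lambda_2)''>0$. Using $(jl)''=-2$ we obtain
$$
\left(jl\,(R-1)\right)''=\int_D\left\{e^\Lambda\left((jl\Lambda)''
+jl\,\Lambda'^2\right)+2\left(1-(1-\Lambda)e^\Lambda\right)\right\}d\mu.
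$$
This is positive, because $(1-\Lambda)e^\Lambda\le1$. \hfill $\square$

\begin{thebibliography}{99}

\bibitem{Al} H. Alzer, A convexity property of the median of the gamma
  distribution, {\em Statist. Probab. Lett.} {\bf 76} (2006),
  1510--1513.

\bibitem{AOW} I. Arab, P. E. Oliveira and T. Wiklund, Convex transform
  order of Beta distributions with some consequences, arXiv:2005.08204.

\bibitem{As} D. Askitis, Logarithmic concavity of the inverse incomplete
  beta function with respect to parameter, arXiv:1710.09708.

\bibitem{BP1} C. Berg and H. L. Pedersen, The Chen-Rubin conjecture in a
  continuous setting, {\em Methods Appl. Anal.} {\bf 13} (2006), 63--88.

\bibitem{BP2} C. Berg and H. L. Pedersen, Convexity of the median in the
  gamma distribution, {\em Ark. Mat.} {\bf 46} (2008), 1--6.

\bibitem{CR} J. Chen and H. Rubin, Bounds for the difference between
  median and mean of gamma and Poisson distributions, {\em Statist.
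  Probab. Lett.} {\bf 4} (1986), 281--283.

\bibitem{DMM} A. Desolneux, L. Moisan and J.-M. Morel, Meaningful
  alignments, {\em Int. J. Comput. Vision} {\bf 40} (2000), 7--23.

\bibitem{El} N. Elezovi\'c, Absolute moments of the binomial distribution
  folded at its mean, arXiv:2609.04416.

\bibitem{GM} R. A. Groeneveld and G. Meeden, The mode, median, and mean
  inequality, {\em Amer. Statist.} {\bf 31} (1977), 120--121.

\bibitem{JS} K. Jogdeo and S. M. Samuels, Monotone convergence of
  binomial probabilities and a generalization of Ramanujan's equation,
  {\em Ann. Math. Statist.} {\bf 39} (1968), 1191--1195.

\bibitem{Ka} D. Karp, Normalized incomplete beta function: log-concavity
  in parameters and other properties, arXiv:1509.05120.

\bibitem{Ke} J. Kerman, A closed-form approximation for the median of the
  beta distribution, arXiv:1111.0433.

\bibitem{Kw} M. Kwa\'snicki, A new class of bell-shaped functions,
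  {\em Trans. Amer. Math. Soc.} {\bf 373} (2020), 2255--2280.

\bibitem{Ly} R. F. Lyon, On the median of the beta distribution in
  relation to the median of the gamma distribution, arXiv:2610.39202.

\bibitem{DLMF} {\em NIST Digital Library of Mathematical Functions},
  https://dlmf.nist.gov.

\bibitem{Pi} I. Pinelis, Monotonicity properties of the gamma family of
  distributions, arXiv:2012.13578.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}, {\em Problems and Theorems in
  Analysis II}, Springer, New York, 1976.

\bibitem{Te} N. M. Temme, Uniform asymptotic expansions of the incomplete
  gamma functions and the incomplete beta function, {\em Math. Comp.}
  {\bf 29} (1975), 1109--1114.

\bibitem{Wi} T. Wiklund, Another look at binomial and related
  distributions exceeding values close to their centre,
  arXiv:2308.05435.

\end{thebibliography}

\end{document}
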